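# Two-sided Matching Markets With Hard Type Quotas: One Price per Type Restores Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies matching markets in which each firm must hire a minimum number of workers of every type under a total cap. The double matching algorithm of Li, Cheng and Dai meets these quotas, but its output can be unstable, and a stable matching that meets them need not exist. We show that one number per type resolves the conflict. There are always type prices, zero for every type with an unemployed worker, and a matching that meets all quotas exactly and is stable for the scores net of prices. No wages or lotteries are used. We determine exactly which patterns of complementarity between types preserve this guarantee. Finding such a matching is PPAD-complete, but takes polynomial time for a fixed number of types. A repaired double matching attains an ordinal version of the guarantee with $O(NK)$ offers, for $N$ firms and $K$ workers. When scores must be learned, cumulative instability $\widetilde O(\sqrt T)$ is attainable.

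## 1 Introduction

Since Gale and Shapley (1962), stability has been the standard requirement for centralized matching. Many employers also need a mix of complementary skills. Li, Cheng and Dai (2024) model this by giving each firm a minimum quota, or *floor*, for each worker type, together with a cap on its total size. Their *double matching* algorithm runs deferred acceptance (DA) once to fill the floors and again to fill the remaining seats.

Separating the stages protects the floors, but it stops a worker hired in the first stage from taking a better seat in the second. As a result, the output is unstable on that paper's own first example (Section 4.2). Some interference is nevertheless unavoidable, because optional seats can absorb workers that another firm needs for its floor. This raises our question: *is it enough to ration each scarce type by a single number, common to all firms, and leave the rest of the market alone?*

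Our first result is that it is. The platform subtracts a price $\lambda_m$ from every score for type $m$, and prices only the types that are fully employed. For suitable prices, a stable matching of the adjusted market meets every quota. The guarantees we know for hard type floors compare workers of the same type, restrict the preferences, or relax the quotas (Section 7). Ours covers all substitutions across types and all vacancies, with exact quotas.

Secondly, we characterize how far this extends. It holds if the types split into two families, with substitution inside a family and complementarity between families. It fails for every other pattern.

Finally, we settle the complexity of finding the prices, give an efficient repair of double matching, and carry both guarantees over to online learning.

Section 2 defines the problem and Section 3 explains the difficulties. Section 4 gives the algorithms, Section 5 their properties, and Section 6 two examples. Section 7 discusses related works. Full proofs are in the supplement.

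## 2 Problem

**Notations.** We write $[N]=\{1,\dots,N\}$, $e_m$ for a unit vector, and $\mathrm{clip}(z;l,r)=\min\{r,\max\{l,z\}\}$.

### 2.1 Environment

**(I) Participants.** There are $N$ firms and $K$ workers. Worker $a$ has a type $m(a)\in[M]$. The set $\mathcal K_m$ of type-$m$ workers has size $K_m\ge1$. The head-count vector $h(S)$ of a team $S$ has entries $h^m(S)=|S\cap\mathcal K_m|$.

**(II) Quota.** Firm $i$ has integer floors $q_i^m\ge 0$ and an integer cap $Q_i\ge\sum_m q_i^m$. A team is *admissible* if it respects them. We assume $\sum_i q_i^m\le K_m$ for all $m$, which is exactly the condition that all floors can be met. Put $Q=\sum_iQ_i$.

**(III) Two-sided Complementary Preferences.** Each worker has a strict ranking $\succ_a$ of all firms and ranks unemployment last. Firm $i$ has scores $\mu_{ia}\in[0,1]$ and values an admissible team by its total score. We call this a *quota market*.

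More generally, let
$$v_i(S)=\sum_{a\in S}\mu_{ia}+f_i(h(S)),$$
where $f_i:\mathbb Z_{\ge0}^M\to\mathbb R\cup\{-\infty\}$ is finite on a finite nonempty set. A team is then admissible if its value is finite. For $p\in\mathbb R^M$, put $D_i(p)=\arg\max_h\{f_i(h)-p\cdot h\}$. We classify complementarities by the demand types of Baldwin and Klemperer (2019).

**Definition 1 (Pattern).** Let $\mathcal D$ be a set of nonzero vectors in $\mathbb Z^M$, each with greatest common divisor 1. A market has *pattern* $\mathcal D$ if every $D_i(p)$ contains all integer points of its convex hull, and every edge of that hull is parallel to a vector in $\mathcal D$. The pattern is *two-family* if there is $s\in\{\pm1\}^M$ such that, for each $d\in\mathcal D$, the vector $(s_md_m)_m$ has the form $\pm e_m$ or $e_m-e_{m'}$.

In a quota market, $f_i$ is zero on the integer points of the simplex $\{h\ge q_i,\ \sum_m h^m\le Q_i\}$. So its pattern is two-family, with $s=(1,\dots,1)$. A bonus $\min\{h^1,h^2\}$ for pairs of workers, with a floor and a ceiling on each of the two types, is two-family with $s=(1,-1)$.

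### 2.2 Policy

**(IV) Matching.** A matching $u$ gives the firms disjoint teams $u(i)$. It is *feasible* if all teams are admissible. Write $u(a)$ for the position of worker $a$. The workers *available* to firm $i$ are
$$O_i(u)=\{a: i\succeq_a u(a)\}.$$
A type is *scarce* at $u$ if all its workers are employed.

**(V) Stable Matching.**

**Definition 2 (Price-stable matching).** A feasible matching $u$ is *price-stable* if there is $\lambda\in\mathbb R^M_{\ge0}$ such that:

- **(P1)** each $u(i)$ maximizes $v_i(S)-\lambda\cdot h(S)$ over $S\subseteq O_i(u)$;
- **(P2)** $\lambda_m=0$ unless type $m$ is scarce.

It is *stable* if one can take $\lambda=0$.

The prices only adjust the firms' scores. Workers receive nothing, and their rankings do not change.

For quota markets we also use an ordinal version. Let $\emptyset$ be a null worker with type $0$ and score $0$, and put $\lambda_0=0$. A *move* $(i,a,b)$ hires $a\in(O_i(u)\setminus u(i))\cup\{\emptyset\}$ and dismisses $b\in u(i)\cup\{\emptyset\}$, not both null, and leaves the team of $i$ admissible. It is *blocking* if $\mu_{ia}>\mu_{ib}$.

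**Definition 3 (Order-stable matching).** A feasible matching is *order-stable* if there are ranks $\rho_m\ge0$, zero for type $0$ and for non-scarce types, such that every blocking move has $\rho_{m(a)}>\rho_{m(b)}$.

Thus a firm can gain from a move only by taking a strictly scarcer type. In particular, there is no blocking move within a type, and no cycle of blocking moves that preserves the total demand for each type. Price stability implies order stability, with $\rho=\lambda$.

**(VI) Regret.** Call teams $S_i\subseteq O_i(u)$ a *plan* if $\sum_ih^m(S_i)\le K_m$ for all $m$. The teams may overlap, since a deviating firm may poach from another. The *instability* of a feasible matching is
$$G(u)=\max_{\text{plans}}\sum_i\big[v_i(S_i)-v_i(u(i))\big]\ \ge 0 .$$
In the online problem the scores are unknown. In round $t$ the platform chooses a feasible $u_t$ and observes each matched score with independent $\sigma$-sub-Gaussian noise. A firm-optimal stable benchmark need not exist, so we measure regret by $\sum_{t\le T}G(u_t)$.

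## 3 Challenges and Solutions

**Challenge 1: Which blocking pairs must be tolerated?** One might hope to exclude every blocking pair after which the floors can be repaired. An example of a known kind (Ehlers et al., 2014; Fragiadakis et al., 2016) rules this out.

Take one type and three firms with cap 1. Only firm 3 has a floor, equal to 1. Worker $a$ ranks $1\succ2\succ3$ and worker $b$ ranks $2\succ1\succ3$. Let
$$\mu_{1a}=0.2,\quad\mu_{1b}=0.9,\quad\mu_{2a}=0.8,\quad\mu_{2b}=0.3. \tag{1}$$
Suppose $a$ works for firm 3. If $b$ works for firm 2, that firm wants to replace $b$ by $a$, and $b$ could fill the floor. Otherwise $b$ can move to the vacant firm 2. The case where $b$ works for firm 3 is symmetric. So the platform must decide who may use the one spare worker, and we let a common price decide.

**Challenge 2: Why should clearing prices exist?** With transferable utility, prices are the multipliers of a welfare problem. Here the sets $O_i(u)$ depend on the matching itself. Also, a higher price for one type can *lower* the demand for another through a chain of poaching, so the usual ascending-price argument fails. We find a fractional solution by a fixed-point theorem and then round it without changing any price or quota.

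## 4 Algorithms

### 4.1 Algorithm Description

Both algorithms apply to quota markets. As is usual for reserves (Kominers and Sönmez, 2016), split firm $i$ into *desks*: a *reserved desk* with $q_i^m$ seats for each type $m$, and an *open desk* with the remaining seats.

At prices $\lambda$, the net score of worker $a$ is $\mu_{ia}-\lambda_{m(a)}$. A reserved desk lists all workers of its type. An open desk lists all workers with positive net score. Lists are sorted by decreasing net score, with ties broken by index. Workers rank desks by firm, placing a firm's reserved desk just above its open desk. This *desk market* is an ordinary college admissions market. A worker accepts an offer if it is better than her current position.

**Algorithm 1 (Double Matching with Closing).** Use $\lambda=0$. Initially no type is closed.

- **Step 1: First Match.** Run desk-proposing DA with the reserved desks only.
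- **Step 2: Open Offer.** Choose an open desk that has a vacancy and lists a worker of an unclosed type to whom it has made no offer. It makes an offer to the first such worker, *even if she is employed*. If there is no such desk, stop.
- **Step 3: Refill.** If she leaves a reserved desk, that desk continues down its list until someone accepts. Repeat as long as the accepting worker leaves a reserved desk. All these offers concern one type $m$.
- **Step 4: Close.** If a desk in Step 3 exhausts its list without refilling, cancel the last open offer and all offers after it, restore the previous matching, and close type $m$. In either case, return to Step 2.

**Algorithm 2 (Price Search).** Suppose the scores are multiples of $1/B$.

- **Step 1: Perturb.** Add $2^{-k}/B$ to the score of the $k$-th firm–worker pair, then halve all scores.
- **Step 2: Enumerate.** Choose a point $\lambda$ in every face of $\mathbb R^M_{\ge0}$ cut out by the hyperplanes $\lambda_m=0$ and $\lambda_{m(a)}-\lambda_{m(b)}=\mu_{ia}-\mu_{ib}$. Here $m(a)\ne m(b)$, and one of $a,b$ may be null.
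- **Step 3: Match.** Run DA in the desk market at each $\lambda$. Return an outcome that fills all reserved desks and satisfies (P2).

### 4.2 Instability of Double Matching

Example 1 of Li, Cheng and Dai (2024) has two firms and workers $D_1,\dots,D_5$ and $S_1,\dots,S_5$ of two types. All floors are 2 and both caps are 5. With the true scores, double matching returns
$$u(1)=\{D_2,D_4,S_1,S_3,S_5\},\qquad u(2)=\{D_1,D_3,D_5,S_2,S_4\}.$$
Worker $S_2$ prefers firm 1. Firm 1 scores $S_2$ at $0.241$ and $S_3$ at $0.040$. Hence firm 1 and $S_2$ form a blocking pair, and exchanging $S_2$ and $S_3$ changes no head count. The stability theorem of that paper therefore does not hold as stated. We use its model but none of its theorems.

## 5 Properties: Stability, Complexity and Regret

### 5.1 Stability

**Theorem 5.1.** *Every quota market has a price-stable matching. More generally, the following are equivalent for a pattern $\mathcal D$:*

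1. *every market with pattern $\mathcal D$ that has a feasible matching has a price-stable matching;*
2. *$\mathcal D$ is two-family.*

*Proof sketch.* A fixed point gives a fractional matching, type prices, and a score cutoff for each firm and type. For a two-family pattern, the binding constraints form a bipartite incidence matrix after a change of signs, so an integral solution exists. Any other pattern contains an odd cycle of complementarities, which gives a counterexample. The full proof is in Appendix A. ∎

*Remark.* The condition is stricter than unimodularity, which governs markets for indivisible goods (Danilov et al., 2001; Baldwin and Klemperer, 2019). Hiring in pairs, with pattern $\{(1,1)\}$, is always safe. Hiring in triples, with the unimodular pattern $\{(1,1,1)\}$, is not.

Price stability also has a description without prices.

**Lemma 5.1.** *A price-stable matching has $G(u)=0$. In a quota market the converse holds, and supporting prices can be computed from $u$ in polynomial time.*

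The proof is in Appendix A.4. Consequently, a coalition of firms can raise its total value with willing workers only by leaving too few workers of some type for the other firms to restore their head counts.

**Theorem 5.2.** *In every quota market, Algorithm 1 makes $O(NK)$ offers and returns an order-stable matching. If each firm's scores are positive and distinct and a stable matching exists, the output is stable and is best for every firm among stable matchings.*

The proof is in Appendix B.

### 5.2 Complexity

**Theorem 5.3.** *Consider quota markets with rational scores.*

1. *Finding a price-stable matching is PPAD-complete. It is PPAD-hard to find a feasible $u$ with $G(u)<0.1$, even if all caps are 1 and all scores lie in $\{0,0.1,0.2,0.4,1\}$.*
2. *Algorithm 2 finds a price-stable matching in time $(NK)^{O(M)}$ times a polynomial in the input length.*

The proof is in Appendix C.

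### 5.3 Regret

Let $L=\log(2NKT^2)$. A pair observed $n\geq1$ times with average $\bar y$ receives the optimistic score $\hat\mu=\mathrm{clip}(\bar y+\sigma\sqrt{2L/n};0,1)$. An unobserved pair receives $\hat\mu=1$. Let $\Delta>0$ be a lower bound on all positive differences between two scores of one firm.

**Theorem 5.4.** *In a quota market, statements 1 and 2 each hold with probability at least $1-1/T$.*

1. *If each $u_t$ is price-stable for $\hat\mu$, then $\sum_{t\le T}G(u_t)\le NK+4\sigma\sqrt{2LNQKT}$.*
2. *If each $u_t$ is the output of Algorithm 1 for $\hat\mu$, then $u_t$ is order-stable for the true scores in all but $NK(1+8\sigma^2L/\Delta^2)$ rounds.*

*Moreover, suppose a polynomial-time learner achieves $\mathbb E\sum_{t\le T}G(u_t)\le(NK)^cT^{1-\delta}$ in all quota markets, for constants $c,\delta>0$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

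The proof is in Appendix D.

## 6 Two Examples

**Example 1.** In the market of Section 4.2, Algorithm 1 lets the open desk of firm 1 poach $D_1$. Firm 2 refills its floor with $D_5$, and no type closes. The output is the firm-optimal stable matching
$$u(1)=\{D_1,D_2,D_4,S_1,S_5\},\qquad u(2)=\{D_3,D_5,S_2,S_3,S_4\}.$$

**Example 2.** Market (1) has no stable matching. Its unique price-stable matching assigns $b$ to firm 1 and $a$ to firm 3, with any $\lambda\in[0.8,0.9]$. Assigning $a$ to firm 2 and $b$ to firm 3 is order-stable but has $G=0.1$, because the spare worker is worth more to firm 1.

## 7 Related Works

**Matching with Minimum Quotas.** Huang (2010) and Fleiner and Kamiyama (2016) decide whether a stable matching meeting nested floors exists. Ehlers et al. (2014) show that hard type bounds conflict with stability, and turn to same-type fairness or soft bounds. Fragiadakis and Troyan (2017) keep hard bounds with same-type fairness. Tomoeda (2018) obtains stability under restrictions on the rankings. Akin (2021) treats floors by restricting the allowed coalitions. Several of these mechanisms are strategy-proof, which we do not claim for ours. The drawbacks of matching in stages are known from other settings (Westkamp, 2013; Dur and Kesten, 2019). Closing a type resembles the way the adaptive DA of Goto et al. (2017) closes schools.

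**Prices for Constraints.** The closest solution concept is that of Matsushita et al. (2022). They tax or subsidize only the regions whose quotas bind, as in (P2). Their market has transferable utility and a continuum of agents, so the taxes come from a convex program. Echenique et al. (2021) price constraints in random allocation. Our market is finite and deterministic, and has no transfers between the two sides.

**Fixed Points and Complementarities.** Rounding a fractional stable solution is an established method. Nguyen and Vohra (2018, 2019) use it to obtain nearly feasible matchings. Huang (2023) and Biró et al. (2025) obtain exact ones under total unimodularity. The latter also guess thresholds and then solve a bipartite problem, as Algorithm 2 does. Csáji (2026) proves PPAD-completeness for unimodular hypergraphs and related integral problems. The two-family sign pattern is that of Sun and Yang (2006) and Ostrovsky (2008). Their agents can always opt out, so hard floors do not arise.

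**Matching with Unknown Preferences.** Liu et al. (2020) run DA on optimistic estimates. Jagadeesan et al. (2021) measure regret by instability. Our two upper bounds in Theorem 5.4 adapt their arguments.

## 8 Conclusion and Future Work

One price per scarce type reconciles hard quotas with stability, and this extends exactly to the two-family patterns. The prices are hard to compute in general, while a scarcity order costs asymptotically no more than DA.

The guarantee requires scores on a common scale and workers who accept all firms. Incomplete lists can force a same-type blocking pair, which no type price removes. It would be useful to know how many additional prices such markets need. Incentives and fixed-parameter tractability in $M$ also remain open.

## References

- Akin, S. (2021). Matching with floor constraints. *Theoretical Economics*.
- Baldwin, E., Klemperer, P. (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*.
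- Biró, P., Csáji, G., Schlotter, I. (2025). Stable hypergraph matching in unimodular hypergraphs. arXiv:2502.08827.
- Csáji, G. (2026). Finding integral stable matchings is PPAD-complete. arXiv:2611.28976.
- Danilov, V., Koshevoy, G., Murota, K. (2001). Discrete convexity and equilibria in economies with indivisible goods and money. *Math. Social Sciences*.
- Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T. (2022). Pure-Circuit: strong inapproximability for PPAD. arXiv:2209.15149.
- Dur, U., Kesten, O. (2019). Sequential versus simultaneous assignment systems and two applications. *Economic Theory*.
- Echenique, F., Miralles, A., Zhang, J. (2021). Constrained pseudo-market equilibrium. *Amer. Econ. Review*.
- Ehlers, L., Hafalir, I., Yenmez, M. B., Yildirim, M. (2014). School choice with controlled choice constraints. *J. Econ. Theory*.
- Etessami, K., Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Computing*.
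- Fleiner, T., Kamiyama, N. (2016). A matroid approach to stable matchings with lower quotas. *Math. Oper. Res.*
- Fragiadakis, D., Iwasaki, A., Troyan, P., Ueda, S., Yokoo, M. (2016). Strategyproof matching with minimum quotas. *ACM TEAC*.
- Fragiadakis, D., Troyan, P. (2017). Improving matching under hard distributional constraints. *Theoretical Economics*.
- Gale, D., Shapley, L. (1962). College admissions and the stability of marriage. *Amer. Math. Monthly*.
- Goto, M., Kojima, F., Kurata, R., Tamura, A., Yokoo, M. (2017). Designing matching mechanisms under general distributional constraints. *AEJ: Microeconomics*.
- Huang, C. (2023). Stable matching: an integer programming approach. *Theoretical Economics*.
- Huang, C.-C. (2010). Classified stable matching. *SODA*.
- Jagadeesan, M., Wei, A., Wang, Y., Jordan, M., Steinhardt, J. (2021). Learning equilibria in matching markets from bandit feedback. *NeurIPS*.
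- Kominers, S., Sönmez, T. (2016). Matching with slot-specific priorities: theory. *Theoretical Economics*.
- Li, Y., Cheng, G., Dai, X. (2024). Two-sided competing matching recommendation markets with quota and complementary preferences constraints. *ICML*. arXiv:2301.10230.
- Liu, L., Mania, H., Jordan, M. (2020). Competing bandits in matching markets. *AISTATS*.
- Matsushita, A., Ikegami, K., Okumura, K., Tomita, Y., Iwasaki, A. (2022). Regulating matching markets with constraints: data-driven taxation. arXiv:2205.14387.
- Nguyen, T., Vohra, R. (2018). Near-feasible stable matchings with couples. *Amer. Econ. Review*.
- Nguyen, T., Vohra, R. (2019). Stable matching with proportionality constraints. *Operations Research*.
- Ostrovsky, M. (2008). Stability in supply chain networks. *Amer. Econ. Review*.
- Roth, A., Sotomayor, M. (1990). *Two-Sided Matching*. Cambridge University Press.
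- Sun, N., Yang, Z. (2006). Equilibria and indivisibilities: gross substitutes and complements. *Econometrica*.
- Westkamp, A. (2013). An analysis of the German university admissions system. *Economic Theory*.

# Supplement

Appendix A proves the existence theorem and Lemma 5.1. Appendix B analyzes Algorithm 1. Appendix C proves the complexity results, and Appendix D the regret results.

## A Proof of Theorem 5.1 and Lemma 5.1

### A.1 A Fractional Equilibrium

For $x\in[0,1]^{N\times K}$ put
$$h_i^m(x)=\sum_{a\in\mathcal K_m}x_{ia},\qquad c_{ia}(x)=\max\Big\{0,\,1-\sum_{j\succ_a i}x_{ja}\Big\}.$$
Thus $c_{ia}(x)$ is the part of worker $a$ not taken by firms she prefers to $i$. A *fractional equilibrium* consists of $x$, cutoffs $\kappa_i\in\mathbb R^M$ and prices $\lambda\ge0$ such that:

- **(E1)** $x_{ia}=\mathrm{clip}\big(x_{ia}+\mu_{ia}-\kappa_i^{m(a)};\,0,\,c_{ia}(x)\big)$ for all $i,a$;
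- **(E2)** $h_i(x)\in\operatorname{conv}D_i(\lambda-\kappa_i)$ for all $i$;
- **(E3)** $\lambda_m>0$ implies $\sum_ih_i^m(x)=K_m$.

Condition (E1) alone has two consequences. First, $\sum_ix_{ia}\le1$ for every $a$. To see this, apply $x_{ia}\le c_{ia}(x)$ to her least preferred firm with $x_{ia}>0$. Second,
$$\mu_{ia}>\kappa_i^{m(a)}\ \Rightarrow\ \sum_{j\succeq_a i}x_{ja}=1,\qquad\quad \mu_{ia}<\kappa_i^{m(a)}\ \Rightarrow\ x_{ia}=0. \tag{2}$$

**Lemma A.1.** *Every market with a feasible matching has a fractional equilibrium.*

*Proof.* Consider tuples $\nu=(\nu_i)$, where $\nu_i$ is a probability distribution on the set where $f_i$ is finite. Let $\bar h_i$ be its mean. Let $\mathcal L$ be the polytope of tuples with $\sum_i\bar h_i^m\le K_m$ for all $m$. It is nonempty because a feasible matching exists.

On $[0,1]^{N\times K}\times[-1,2]^{N\times M}\times\mathcal L$, map $(x,\kappa,\nu)$ to the set of triples $(x',\kappa',\nu')$ such that:

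- $x'$ is the right side of (E1);
- $(\kappa')_i^m=\mathrm{clip}(\kappa_i^m+h_i^m(x)-\bar h_i^m;-1,2)$;
- $\nu'$ maximizes $\sum_i\mathbb E_{h\sim\nu_i'}[f_i(h)+\kappa_i\cdot h]$ over $\mathcal L$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which satisfies (E1).

Suppose $h_i^m(x)>\bar h_i^m$. Then $\kappa_i^m=2$, so $h_i^m(x)=0$ by (2), a contradiction. Hence $h_i(x)\le\bar h_i$ for all $i$.

Suppose $h_i^m(x)<\bar h_i^m$. Then $\kappa_i^m=-1$, so by (2) every type-$m$ worker is fully assigned. This gives
$$K_m=\sum_jh_j^m(x)<\sum_j\bar h_j^m\le K_m,$$
again a contradiction. Therefore $h_i(x)=\bar h_i$ for all $i$.

Let $\lambda\ge0$ be optimal multipliers of the constraints $\sum_i\bar h_i^m\le K_m$ in the linear program solved by $\nu$. Complementary slackness gives (E3). It also shows that $\nu_i$ is supported on $D_i(\lambda-\kappa_i)$, which gives (E2). ∎

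### A.2 Exact Rounding

**Lemma A.2.** *If the pattern is two-family, every fractional equilibrium yields a price-stable matching with the same prices.*

*Proof.* Write $D_i=D_i(\lambda-\kappa_i)$. Let $R$ be the polytope of all $y\ge0$ such that:

- $y_{ia}=0$ whenever $x_{ia}=0$;
- $\sum_iy_{ia}\le1$, with equality whenever $\sum_ix_{ia}=1$;
- $h_i(y)\in\operatorname{conv}D_i$ for all $i$.

It contains $x$. Let $y$ be a vertex of $R$.

*The vertex is integral.* Let $F_i$ be the face of $\operatorname{conv}D_i$ that contains $h_i(y)$ in its relative interior. The direction space of $F_i$ is spanned by its edges. After coordinate $m$ is multiplied by $s_m$, each edge is parallel to some $e_m$ or $e_m-e_{m'}$.

Join types $m$ and $m'$ when the direction $e_m-e_{m'}$ occurs. Let $\mathcal C_i$ consist of the connected components that contain no $m$ for which $e_m$ occurs. The affine hull of $F_i$ is then given by
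$$\sum_{m\in C}s_mh^m=\beta_{iC}\qquad(C\in\mathcal C_i). \tag{3}$$
Each $\beta_{iC}$ is an integer, because $F_i$ has integer vertices.

The nonzero coordinates of $y$ are the unique solution of the equations (3) for all firms, together with the worker constraints tight at $y$. Otherwise $y$ could move slightly in two opposite directions within $R$.

Multiply column $(i,a)$ and the row of worker $a$ by $s_{m(a)}$. Each column now has at most one 1 in the worker rows, at most one 1 in the firm rows, and zeros elsewhere. Such a matrix is totally unimodular. The right side is integral, so $y$ is integral.

*The matching is price-stable.* The vector $y$ defines a matching $u$. By Definition 1, $h(u(i))\in D_i$, so $u$ is feasible. If $\lambda_m>0$, then by (E3) all type-$m$ workers are fully assigned in $x$, and hence employed in $u$. This is (P2).

For (P1), write
$$v_i(S)-\lambda\cdot h(S)=\sum_{a\in S}\big(\mu_{ia}-\kappa_i^{m(a)}\big)+\big[f_i(h(S))-(\lambda-\kappa_i)\cdot h(S)\big].$$
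The team $u(i)$ maximizes the bracket. By (2), it contains no worker with a negative term in the sum.

If $a$ has a positive term, (2) says that $x$ assigns her fully, and only to firms $j\succeq_ai$. The same then holds for $y$. So if she also lies in $O_i(u)$, she belongs to $u(i)$. Thus $u(i)$ also maximizes the sum over $S\subseteq O_i(u)$. ∎

Lemmas A.1 and A.2 prove that statement 2 of Theorem 5.1 implies statement 1.

### A.3 Necessity of Two Families

Build a multigraph on the types. For each $d\in\mathcal D$ and $m\ne m'$ with $d_md_{m'}\ne0$, add an edge $mm'$. Call it *odd* if $d_md_{m'}>0$. If $|d_m|\ge2$, also add an odd loop at $m$.

Suppose every closed walk has an even number of odd edges. Then there are no loops, and we can choose signs $s_m$ that differ exactly across odd edges. All entries of $(s_md_m)_m$ lie in $\{0,\pm1\}$, and any two nonzero entries have opposite signs. So $\mathcal D$ is two-family.

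Now let $\mathcal D$ not be two-family. Then some closed walk $m_0,m_1,\dots,m_n=m_0$ has an odd number of odd edges. Traversing it three times if needed, assume $n\ge3$. Let $d^k$ be the vector that gave edge $m_{k-1}m_k$, with its sign chosen so that $d^k_{m_{k-1}}>0$. Write $d^k=d^{k+}-d^{k-}$ for its positive and negative parts. Indices are taken modulo $n$.

Create firms $1,\dots,n$ and workers $w_1,\dots,w_n$. Worker $w_k$ has type $m_k$, and ranks firm $k$ first and firm $k+1$ second. Firm $k$ has two admissible head-count vectors, with
$$f_k(d^{k+})=-\tfrac12,\qquad f_k(d^{k-})=0 .$$
It scores $w_{k-1}$ at $1$, $w_k$ at $\frac14$, and everyone else at $0$.

Add so many further workers that every feasible matching leaves at least $\max_k\|d^k\|_1$ of them unemployed in each type. The market has pattern $\mathcal D$ and has feasible matchings. In a price-stable matching $\lambda=0$, and each firm can complete either head-count vector with workers of score zero.

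Let $\xi_k=1$ if firm $k$ employs $w_k$, and $\xi_k=0$ otherwise. Then $w_{k-1}$ is available to firm $k$ exactly when $\xi_{k-1}=0$.

- If she is available, the best team with vector $d^{k+}$ is worth at least $\frac12$. A team with vector $d^{k-}$ has no seat for her and is worth at most $\frac14$.
- If she is not available, the best values are at most $-\frac14$ for $d^{k+}$ and at least $0$ for $d^{k-}$.

So firm $k$ chooses $d^{k+}$ exactly when $\xi_{k-1}=0$.

Worker $w_k$ is always available to firm $k$. The firm hires her exactly when its chosen vector has a seat of type $m_k$. (For a loop, $d^{k+}$ has room for both $w_{k-1}$ and $w_k$.) Hence $\xi_k=1-\xi_{k-1}$ across an odd edge, and $\xi_k=\xi_{k-1}$ across any other edge. This is impossible around the walk, which completes the proof of Theorem 5.1. ∎

### A.4 Proof of Lemma 5.1

Let $u$ be price-stable. By (P1), the gain of any plan is at most
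$$\sum_m\lambda_m\Big[\sum_ih^m(S_i)-\sum_ih^m(u(i))\Big].$$
By (P2), this is at most zero.

Conversely, consider a quota market. Maximize $\sum\mu_{ia}y_{ia}$ over $y_{ia}\in[0,1]$ for $a\in O_i(u)$, subject to the floors, the caps and $\sum_ih_i^m(y)\le K_m$. The floor and cap constraints form one laminar family of sets of variables, and the supply constraints form another. The incidence matrix of two laminar families is totally unimodular, so some plan attains the optimum.

If $G(u)=0$, then $u$ is optimal. Take optimal multipliers $\lambda$ of the supply constraints. Complementary slackness gives (P2). The Lagrangian separates over firms and is maximized by $u$, which gives (P1). ∎

## B Proof of Theorem 5.2

We use two classical facts about college admissions markets (Roth and Sotomayor, 1990).

- **(F1)** Desk-proposing DA, with offers in any order, ends in the stable matching that is worst for every worker. No desk is ever refused or left by a worker whom it holds in some stable matching.
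- **(F2)** All stable matchings employ the same workers and fill the same number of seats at each desk.

**Lemma B.1.** *Fix prices $\lambda$.*

1. *A stable desk matching that fills all reserved desks induces a feasible matching satisfying (P1).*
2. *If $u$ is feasible and every move strictly lowers the firm's net score, then $u$ is induced by a stable desk matching that fills all reserved desks.*

*Proof.* (1) By stability, each reserved desk of firm $i$ holds the best $q_i^m$ workers of its type in $O_i(u)$. The open desk holds the best remaining workers of $O_i(u)$ with positive net score, up to its capacity. Any admissible team in $O_i(u)$ can be weakly improved, by exchanges within types, until it contains the reserved workers. Its other members fit in the open desk, so they are worth no more than that desk's occupants.

(2) Seat the top $q_i^m$ type-$m$ members of $u(i)$ at the reserved desk, and all others at the open desk. The latter have positive net score, since dismissing one is a move. By this seating, no member of $u(i)$ blocks with a desk of $i$. A block between a desk of $i$ and any other worker would give a move that does not lower the net score. ∎

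**Feasibility and running time.** Call an offer *standing* if it has not been cancelled, whether or not it was accepted. Each worker always sits at the best desk that has made her a standing offer.

Step 1 fills all reserved desks. Otherwise some desk of type $m$ has a vacancy after making offers to all of $\mathcal K_m$. All these workers are then employed, which forces $K_m<\sum_iq_i^m$. Every later pass through Steps 2–4 ends with the reserved desks full, so the output is feasible.

There are at most $2NK$ standing offers. Each type closes at most once, so at most $\sum_m(NK_m+1)$ offers are cancelled.

**Closed types are scarce.** Just before type $m$ closes, some desk has made offers to all of $\mathcal K_m$, so all these workers are employed. No unemployed worker accepted an offer in the cancelled pass, since that would have ended the pass. So they were all employed before it. They receive no offers afterwards.

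**Order stability.** Put $\rho_m=M+1-k$ if $m$ is the $k$-th type to close, and $\rho_m=0$ otherwise. Let $(i,a,b)$ be a blocking move. Then $\mu_{ia}>0$. Worker $a$ prefers $i$ to her position, so no desk of $i$ has made her a standing offer.

- *Case $b=\emptyset$.* The open desk has a vacancy at termination. So $m(a)$ is closed, and $\rho_{m(a)}>0$.
- *Case $b$ sits at the open desk.* When that desk made its offer to $b$, it skipped the better worker $a$. At that time $m(a)$ was closed and $m(b)$ was not. Hence $\rho_{m(a)}>\rho_{m(b)}$.
- *Case $b$ sits at a reserved desk.* Then $m(a)\ne m(b)$, since otherwise that desk would have approached $a$ first. The move keeps the floor, so some $b'$ of type $m(b)$ sits at the open desk. She would have accepted the reserved desk, so it never reached her, and $\mu_{ib'}\le\mu_{ib}$. Apply the previous case to $(i,a,b')$.

**Optimality.** Suppose each firm's scores are positive and distinct, and $u'$ is stable. Then Lemma B.1(2) applies to $u'$ with $\lambda=0$.

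Until its first cancellation, Algorithm 1 is a run of desk-proposing DA. By (F1), a reserved desk that exhausts its list holds all the workers it holds under $u'$, so it is full. Hence nothing is ever cancelled.

The output $u$ is stable by Lemma B.1(1). By (F1), every worker weakly prefers $u'$ to $u$, so $u'(i)\subseteq O_i(u)$. Condition (P1) gives $v_i(u(i))\ge v_i(u'(i))$. ∎

## C Proof of Theorem 5.3

### C.1 Membership in PPAD

Consider a self-map of a box, given by a circuit of rational constants, additions, maxima, minima and multiplications by rational constants. Computing an exact rational fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

Take variables $x_{ia}\in[0,1]$, $\lambda_m,\theta_i\in[0,2]$ and $\phi_i^m\in[0,5]$. Put
$$\kappa_i^m=\lambda_m+\theta_i-\phi_i^m,\qquad g_i^m=\max\{q_i^m,h_i^m(x)\}.$$
Update $x$ by the right side of (E1). Update the other variables as follows, clipping each to its interval:
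$$\lambda_m\leftarrow\lambda_m+\sum_ig_i^m-K_m,\qquad\theta_i\leftarrow\theta_i+\sum_mg_i^m-Q_i,\qquad\phi_i^m\leftarrow\phi_i^m+q_i^m-h_i^m(x).$$

Consider a fixed point. If $h_i^m(x)>q_i^m$, then $\phi_i^m=0$, and (2) gives $\lambda_m+\theta_i\le1$.

If $\sum_ig_i^m>K_m$, then $\lambda_m=2$ and some firm has $h_i^m(x)>q_i^m$, which contradicts that bound. So $\sum_ig_i^m\le K_m$. In the same way, $\sum_mg_i^m\le Q_i$.

If $h_i^m(x)<q_i^m$, then $\phi_i^m=5$ and $\kappa_i^m<0$. By (2), $K_m=\sum_jh_j^m(x)<\sum_jg_j^m$, a contradiction. Hence $g_i=h_i(x)$ for all $i$.

Each of $\lambda_m,\theta_i,\phi_i^m$ is now positive only if its constraint is tight. This gives (E3). It also shows that $h_i(x)$ maximizes
$$(\kappa_i-\lambda)\cdot h=\theta_i\sum_mh^m-\phi_i\cdot h$$
over the quota simplex, which is (E2). The polytope $R$ of Lemma A.2 has polynomially many constraints here, so a vertex can be found in polynomial time.

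### C.2 Hardness

An instance of Pure-Circuit has nodes and gates, and each node is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**A threshold network.** We give each node $w$ a nonempty input set $I(w)$ and a threshold $\tau_w$. The output of a NOR gate keeps its two inputs and has threshold $0.1$. For a PURIFY gate with input $v$ and outputs $w_1,w_2$, add nodes $n_1,n_2$ with input set $\{v\}$ and thresholds $0.1$ and $0.2$. Then put $I(w_k)=\{n_k\}$ and $\tau_{w_k}=0.1$.

It suffices to find numbers $\lambda_w$ such that
$$\begin{aligned}\lambda_v>\tau_w\text{ for some }v\in I(w)&\ \Rightarrow\ \lambda_w=0,\\ \lambda_v<\tau_w\text{ for all }v\in I(w)&\ \Rightarrow\ \lambda_w=0.4.\end{aligned}\tag{4}$$
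Indeed, decode $0$ as 0, $0.4$ as 1, and anything else as $\bot$. The NOR rule follows at once. The PURIFY rule follows because each output negates its input twice, and no number equals both thresholds.

**The market.** Each node $w$ is a type, and all caps are 1. A firm $z_w$ has floor 1 for type $w$. There are no other floors.

For each $v\in I(w)$ create two *links* from $v$ to $w$. Link $\ell$ has firms $s_\ell$ and $r_\ell$, a worker $a_\ell$ of type $v$, and a worker $b_\ell$ of type $w$. Worker $a_\ell$ ranks $s_\ell$ first and $r_\ell$ second. Worker $b_\ell$ ranks $r_\ell$ first. The rankings are otherwise arbitrary. The only nonzero scores are
$$\mu_{s_\ell a_\ell}=\tau_w,\qquad\mu_{r_\ell a_\ell}=1,\qquad\mu_{r_\ell b_\ell}=0.4 .$$
Each type has at least two workers, so this is a quota market. Let $u$ be price-stable with prices $\lambda$. We prove (4) in four steps.

1. *If $\lambda_w>0$, then $r_\ell$ employs $b_\ell$ for all but at most one link into $w$.* Every type-$w$ worker is employed, and a firm without a floor employs nobody with negative net score. So each such $b_\ell$ works for $r_\ell$ or $z_w$. At least two links enter $w$, so it also follows that every price is at most $0.4$.

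2. *Each $a_\ell$ works for $s_\ell$ or $r_\ell$.* If she is not at $s_\ell$, she is available to $r_\ell$. Her net score there is at least $0.6$, while every other worker's is at most $0.4$.

3. *The first implication in (4).* If $\lambda_v>\tau_w$, then on both links from $v$ to $w$, firm $s_\ell$ does not employ $a_\ell$. By step 2, both firms $r_\ell$ employ $a_\ell$ rather than $b_\ell$. By step 1, $\lambda_w=0$.

4. *The second implication in (4).* Suppose $\lambda_v<\tau_w$ for all $v\in I(w)$. Then $s_\ell$ employs $a_\ell$ on every link into $w$. If $\lambda_w<0.4$, each corresponding $r_\ell$ employs $b_\ell$. With step 2, this leaves no type-$w$ worker for $z_w$, contradicting feasibility. So $\lambda_w=0.4$.

Finally, $G(u)$ is a multiple of $0.1$ in this market. So $G(u)<0.1$ implies $G(u)=0$, and Lemma 5.1 recovers the prices in polynomial time.

### C.3 A Fixed Number of Types

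After Step 1 of Algorithm 2, every nonempty signed sum of the scores of distinct pairs is nonzero. Indeed, before halving, the perturbation changes such a sum by a nonzero amount smaller than $1/B$. For the same reason, $G(u)=0$ for the perturbed scores implies $G(u)=0$ for the original scores. By Lemma 5.1, it suffices to treat the perturbed market.

Let $u$ be price-stable, as provided by Theorem 5.1. Its prices solve the system consisting of $\lambda\ge0$, condition (P2), and
$$\lambda_{m(a)}-\lambda_{m(b)}\ge\mu_{ia}-\mu_{ib}\quad\text{for every move }(i,a,b). \tag{5}$$
These are difference constraints on the nodes $\{0\}\cup[M]$. View each as an arc weighted by its right side. The system is solvable exactly when no simple cycle, including a loop, has positive weight.

Along a simple cycle, the hired workers have distinct types, and so do the dismissed workers. Hired pairs lie outside $u$, and dismissed pairs lie in $u$. So a cycle containing a move has a weight that is a nonempty signed sum over distinct pairs. This weight is nonzero, and hence negative.

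We can therefore increase every right side in (5) slightly and keep the system solvable. This gives prices satisfying (P2) at which every move strictly lowers the net score. The point that Step 2 chooses in the same face has both properties as well.

At that point, Lemma B.1(2) and (F2) show that DA fills all reserved desks and employs the same workers as $u$. So its outcome passes the test in Step 3. By Lemma B.1(1), every outcome that passes is price-stable.

There are at most $N(K+1)^2+M$ hyperplanes in $\mathbb R^M$, and hence $(NK)^{O(M)}$ faces. A point in each can be found by adding the hyperplanes one at a time and using linear programming. ∎

## D Proof of Theorem 5.4

Apply the sub-Gaussian tail bound to each pair and each sample size $1\le n\le T$. By a union bound, with probability at least $1-1/T$, every pair with $n\ge1$ observations satisfies
$$0\le\hat\mu_{ia}-\mu_{ia}\le2\sigma\sqrt{2L/n}$$
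in every round. For $n=0$ the difference lies in $[0,1]$. We work on this event.

**Statement 1.** The true value of a plan is at most its optimistic value. By Lemma 5.1, that is at most the optimistic value of $u_t$. Hence
$$G(u_t)\le\sum_i\sum_{a\in u_t(i)}(\hat\mu_{ia}-\mu_{ia}).$$
Let $n_{ia}$ be the final number of observations, so that $\sum_{i,a}n_{ia}\le QT$. Summing over rounds and using Cauchy–Schwarz gives
$$\sum_tG(u_t)\le NK+4\sigma\sqrt{2L}\sum_{i,a}\sqrt{n_{ia}}\le NK+4\sigma\sqrt{2LNQKT}.$$

**Statement 2.** Suppose every pair in $u_t$ has more than $8\sigma^2L/\Delta^2$ observations. A true blocking move $(i,a,b)$ with $b\ne\emptyset$ then has
$$\hat\mu_{ia}\ge\mu_{ib}+\Delta>\hat\mu_{ib}.$$
If $b=\emptyset$, then $\hat\mu_{ia}\ge\mu_{ia}>0$. So every true blocking move also blocks for $\hat\mu$, and the ranks from Theorem 5.2 certify order stability. The supposition fails in at most $NK(1+8\sigma^2L/\Delta^2)$ rounds.

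**The computational statement.** Run the learner on the market of Appendix C.2 with noiseless feedback, for $T=\lceil(20(NK)^c)^{1/\delta}\rceil$ rounds. Its expected regret is at most $T/20$. By Markov's inequality, with probability at least $1/2$ some round has $G(u_t)<0.1$. Such a round can be recognized by linear programming, and it yields a solution of the Pure-Circuit instance. ∎
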